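# Portfolio Time Consistency in Semimartingale Markets with Unbounded Discount Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Merton's investment-consumption problem on a finite horizon, with power utility and a non constant discount rate. Returns form an arbitrary semimartingale, and portfolios may obey convex constraints that are closed in the semimartingale topology. The discount rate may be random and unbounded, provided that its integrals over short intervals are uniformly small. We prove that a wealth independent subgame perfect strategy exists if and only if the undiscounted Merton problem has a solution, and that there is then only one. The equilibrium inequality is understood here in $L^1(dt\otimes d\mathbb P)$. The strategy also satisfies the usual pointwise inequality almost everywhere, and the two notions coincide when the returns have absolutely continuous characteristics. The proof finds the utility weighted discount rate by a contraction in a norm of BMO type, with constants that do not depend on the market.

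## 1 Introduction

This paper is concerned with an investor who has power utility and discounts the future at a non constant rate. A plan that she finds optimal today is in general not optimal tomorrow. One therefore looks for subgame perfect strategies, from which none of her successive selves wishes to deviate over a short period.

We first recall the closest work. Ekeland and Pirvu [6] introduced these strategies for Merton's problem, and Ekeland, Mbodji and Pirvu [5] described them through a value function. Extended HJB equations for general Markov problems are due to Yong [21] and to Björk, Khapko and Murgoci [1]. Our starting point is the paper of Mbodji and Pirvu [16]. They introduce the *utility weighted discount rate*, obtain it as a fixed point, and construct a subgame perfect strategy from it [16, Theorem 5.6]. Their market is complete and Markovian, with one Brownian motion and bounded, regular coefficients. Their discount function is $C^1$, with a bounded rate. They remark that the extended HJB equation has only one solution among wealth independent strategies.

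Related results have also been proved for other models driven by continuous noise. Mbodji [15] treats general utilities with constant market coefficients. Hamaguchi [8] characterizes open-loop equilibria in incomplete Brownian markets, and Hernández and Possamaï [9] develop a non Markovian theory based on backward equations. Lü, Ma and Wang [13] prove global well-posedness of the equilibrium HJB equation for uniformly elliptic diffusions with bounded smooth data and compact controls. They also show that a deviation of length $\epsilon$ gains $O(\epsilon^2)$. In [14] they study degenerate diffusions with bounded data.

Our goal is to determine in exactly which markets the conclusion of [16] holds. The answer does not depend on the discount function: they are the markets in which the classical Merton problem can be solved.

We keep the fixed point idea of [16], but need different estimates. In an incomplete market there is in general no formula for optimal consumption, and for an unbounded discount rate the supremum norm is not available. We regard the normalized utility flow of a strategy as a probability measure on states and dates. Concavity alone shows that this measure is Lipschitz, in total variation, with respect to a BMO norm of the discount rate. The tools used with this norm are classical: Khasminskii's moment bound and stopping arguments of John–Nirenberg type (see [11]). Contraction on a small BMO ball is familiar from Tevzadze's work [20] on quadratic backward equations.

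**Contributions**: For power utility, a finite horizon and wealth independent strategies, we improve [16, Theorem 5.6] in four ways.

1. The market may be incomplete, non Markovian and convexly constrained, with jumps and unbounded coefficients. Our condition for existence is necessary and sufficient.
2. The discount rate need not be bounded. Every $h(t,s)=H(s-t)$ with $H$ positive, absolutely continuous and $H(0)=1$ is covered.
3. Uniqueness is derived from the equilibrium inequality itself, with no assumption on the regularity of the value function. For the $L^1$ form of the inequality it holds in all our markets. For the pointwise form it holds when the characteristics are absolutely continuous.
4. The relative gain from a deviation is bounded independently of the market. The bound is $O(\epsilon^2)$ when the discount rate is bounded.

**Organization of the paper**: Section 2 sets up the model, and Section 3 defines subgame perfect strategies. Section 4 introduces the value function and a family of time consistent problems. The main results are in Section 5 and examples in Section 6. Section 7 concludes. The proofs are in the Appendix.

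## 2 The Model

### 2.1 The Financial Market

Fix $T<\infty$ and a filtered probability space satisfying the usual conditions, with $\mathcal F_0$ trivial. We write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$ and always take optional versions. For processes, "a.e." refers to $dt\otimes d\mathbb P$.

The interest rate $r$ is progressively measurable, with $\int_0^T|r_t|dt<\infty$. The cumulative excess returns of the stocks form an $\mathbb R^d$-valued semimartingale $R$ with $R_0=0$. The constraints are given by a predictable family of closed convex sets $\Pi_t\subset\mathbb R^d$ containing $0$.

A *strategy* is a pair $u=(\pi,c)$. The portfolio proportions $\pi$ are predictable and $R$-integrable, with $\pi_t\in\Pi_t$ and $\pi^\top\Delta R>-1$. The consumption ratio $c>0$ is progressively measurable, with $\int_0^Tc_tdt<\infty$. These proportions may depend on the whole history of the market, but they do not react to wealth. In this sense strategies are *wealth independent*. The wealth generated by unit capital is
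$$X^u_t=G^\pi_te^{-\int_0^tc_sds},\qquad G^\pi=\mathcal E\Big(\int_0^\cdot r_sds+\pi\cdot R\Big).$$
The *plan* of $u$ is $C^u_s=c_sX^u_s$ for $s<T$, and $C^u_T=X^u_T$. We put $C^u_{t,s}=C^u_s/X^u_t$. Let $\mu(ds)=ds+\delta_T(ds)$. Integrals $\int_t^T\cdots\,d\mu$ are taken in the variable $s$ and include the atom at $T$. Strategies with the same wealth and plan are identified.

**Assumption 2.1 (Standing Assumption).** The set of integrals $\pi\cdot R$, with $\pi$ predictable, $R$-integrable and $\Pi$-valued, is closed in the semimartingale (Émery) topology.

This holds for every $R$ if there are no constraints [17], or if the sets $\Pi_t$ are compact or polyhedral [3].

Two operations preserve the class of strategies. One may *switch* to another strategy at a stopping time $\sigma$, on an event of $\mathcal F_\sigma$. By convexity of $\Pi$, one may also *mix*: a convex combination of $(X^u,C^u)$ and $(X^{u'},C^{u'})$ is the wealth and plan of a strategy.

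The market satisfies $\mathrm{NA}_1$ (no arbitrage of the first kind, see [10]) if the set of all $G_T^\pi$ is bounded in probability. This is not a standing assumption.

### 2.2 Time Preferences and Risk Preferences

**Definition 2.2.** A *discount function* is
$$h(t,s)=\exp\Big(-\int_t^s\rho(\tau,s)\,d\tau\Big),\qquad0\le t\le s\le T,$$
where $\rho$ is jointly measurable, possibly random, and satisfies
$$\int_t^{(t+\epsilon)\wedge s}|\rho(\tau,s)|\,d\tau\le\eta(\epsilon)\qquad\text{for all }t\le s\text{ and }\epsilon>0.\tag{2.1}$$
Here $\eta$ is deterministic, finite and nondecreasing, with $\eta(0+)=0$.

Thus $\rho=\partial_th/h$ is the backward discount rate, and $e^{-\eta(T)}\le h\le e^{\eta(T)}$. Under the assumptions of [16] one can take $\eta(\epsilon)=\|\rho\|_\infty\epsilon$.

The utility function is $U(x)=x^\gamma/\gamma$, with $\gamma<1$ and $\gamma\neq0$. We set $p=1/(1-\gamma)$.

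### 2.3 The Expected Utility

With wealth $x$ at time $t$, the investor evaluates $u$ by
$$J(t,x,u)=\mathbb E_t\int_t^Th(t,s)\,U(xC^u_{t,s})\,d\mu .$$
Since $U$ has constant sign, this is always defined, though possibly infinite.

**Definition 2.3.** A strategy is *admissible* if $\mathbb E\int_0^T(C^u_s)^\gamma d\mu<\infty$. Equivalently, $J(0,1,u)$ is finite.

## 3 Subgame Perfect Strategies

Let $\bar u$ be admissible, with wealth $\bar X$ and plan $\bar C$. For $t<T$ and $\epsilon>0$ write $t'=(t+\epsilon)\wedge T$. Given any strategy $u$, let $u_{t,\epsilon}$ equal $u$ on $(t,t']$ and $\bar u$ elsewhere. The gain from this deviation is
$$\Gamma^u_{t,\epsilon}=J(t,\bar X_t,u_{t,\epsilon})-J(t,\bar X_t,\bar u).$$
At another wealth level $x$, the gain is multiplied by $(x/\bar X_t)^\gamma$.

**Definition 3.1.** An admissible strategy $\bar u$ is *pointwise subgame perfect* if, for every strategy $u$ and every sequence $\epsilon_n\downarrow0$,
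$$\limsup_{n}\ \Gamma^u_{t,\epsilon_n}/\epsilon_n\le0\quad\text{a.e.}\tag{3.1}$$
It is *subgame perfect in mean* if, for every strategy $u$,
$$\lim_{\epsilon\downarrow0}\ \frac1\epsilon\,\mathbb E\int_0^T(\Gamma^u_{t,\epsilon})^+dt=0.\tag{3.2}$$

Condition (3.1) is the inequality of [6, 16], required almost everywhere. In a general market it can be too weak. For example, if prices move only at finitely many fixed dates, it does not test the portfolio at all. Condition (3.2) does detect such dates.

## 4 The Value Function

**Definition 4.1.** For an admissible strategy $u$, let
$$W^u_t=\mathbb E_t\int_t^Th(t,s)(C^u_s)^\gamma d\mu,\qquad L^u_t=\frac{W^u_t}{(X^u_t)^\gamma}.$$
The *value function* of $u$ is $V(t,x)=J(t,x,u)=L^u_tU(x)$.

The process $L^u$ is the analogue of Nutz's opportunity process [19]. We shall compare it with the values of time consistent problems.

A *rate* is a progressively measurable process $\phi$ with $\int_0^T|\phi_t|dt<\infty$. Rates that are equal a.e. are identified. Put $D^\phi_{t,s}=\exp(-\int_t^s\phi_\tau d\tau)$ and $D^\phi_s=D^\phi_{0,s}$, and consider the problem
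$$M(\phi):\qquad\text{maximize }\ \mathbb E\int_0^TD^\phi_s\,U(C^u_s)\,d\mu\ \text{ over all strategies }u.$$
Thus $M(0)$ is the undiscounted Merton problem. A strategy is *optimal for $\phi$ at* a stopping time $\sigma$ if it maximizes $\mathbb E_\sigma\int_\sigma^TD^\phi_{\sigma,s}U(C^u_{\sigma,s})d\mu$ almost surely, with a finite maximum. A *solution* of $M(\phi)$ is a strategy that is optimal at $0$.

**Lemma 4.2.** *Let $u$ be optimal for $\phi$ at $\sigma$. Then it is optimal at every later stopping time, and any other strategy optimal at $\sigma$ agrees with it after $\sigma$. For every strategy $u'$,*
$$\mathbb E_\sigma\int_\sigma^TD^\phi_{\sigma,s}(C^u_{\sigma,s})^\gamma\Big(\frac{C^{u'}_{\sigma,s}}{C^u_{\sigma,s}}-1\Big)d\mu\le0.\tag{4.1}$$

**Proposition 4.3.** *The problem $M(\phi)$ has a solution if and only if $\mathrm{NA}_1$ holds and its value is finite.*

These two facts belong to the classical theory; see [2, 10, 19]. We prove them in the Appendix because we need them with constraints and unbounded $D^\phi$.

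## 5 Main Results

### 5.1 The Utility Weighted Discount Rate

**Definition 5.1** ([16]). The *utility weighted discount rate* of an admissible strategy $u$ is
$$Q^u_t=\frac1{W_t^u}\,\mathbb E_t\int_t^T\rho(t,s)h(t,s)(C^u_s)^\gamma d\mu .$$

In our setting $Q^u$ may be unbounded. It nevertheless reproduces the value of $u$.

**Proposition 5.2.** *Let $u$ be admissible. Then $Q^u$ is a rate, and*
$$W^u+\int_0^\cdot\big((C^u_s)^\gamma-Q^u_sW^u_s\big)ds$$
*is a martingale. For every stopping time $\sigma\le T$,*
$$W^u_\sigma=\mathbb E_\sigma\int_\sigma^TD^{Q^u}_{\sigma,s}(C^u_s)^\gamma d\mu.\tag{5.1}$$

### 5.2 Characterization of Subgame Perfect Strategies

The next theorem takes the place of the extended HJB equation.

**Theorem 5.3.** *For an admissible strategy $\bar u$, consider the statements:*

*(i) $\bar u$ solves $M(Q^{\bar u})$;*

*(ii) $\bar u$ is subgame perfect in mean;*

*(iii) $\bar u$ is pointwise subgame perfect.*

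*Then (i) and (ii) are equivalent, and they imply (iii). If the characteristics of $R$ are absolutely continuous with respect to $dt$, all three are equivalent.*

*Moreover, there is a constant $K$ depending only on $\gamma$ with the following property. Under (i), for every $t<T$, $x>0$, strategy $u$, and $\epsilon$ with $\eta(\epsilon)\le1/K$,*
$$J(t,x,u_{t,\epsilon})-J(t,x,\bar u)\le K\,\eta(\epsilon)^2\,|J(t,x,\bar u)|\quad\text{a.s.}\tag{5.2}$$

For smooth Markov equilibria, the link with a time consistent problem was observed in [1] and in [16, Corollary 6.1].

### 5.3 Fixed Point Characterization of the Subgame Perfect Discount Rate

For each rate $\phi$ such that $M(\phi)$ has an admissible solution $u$, define $F[\phi]=Q^u$. The strategies satisfying (i) correspond exactly to the fixed points of $F$.

**Theorem 5.4.** *If $M(0)$ has a solution, then $F$ has exactly one fixed point $\mathbb Q$ in its whole domain.*

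The proof constructs $\mathbb Q$ backward over finitely many intervals, whose number depends only on $\gamma$, $\eta$ and $T$. On each interval the fixed point iteration contracts by the factor $1/2$.

### 5.4 Existence, Uniqueness and the Value Function

The following is our main result.

**Theorem 5.5.** *Let Assumption 2.1 hold, and let $h$ be any discount function in the sense of Definition 2.2. The following are equivalent:*

*(a) there is a strategy that is subgame perfect in mean;*

*(b) the undiscounted Merton problem $M(0)$ has a solution;*

*(c) $\mathrm{NA}_1$ holds and the value of $M(0)$ is finite.*

*In that case the strategy $\bar u=(\bar\pi,\bar c)$ in (a) is unique, and it is the solution of $M(\mathbb Q)$. It is pointwise subgame perfect and satisfies (5.2). With $v=(L^{\bar u})^p$,*
$$V(t,x)=v_t^{1-\gamma}\,\frac{x^\gamma}\gamma,\qquad\bar c_t=\frac1{v_t}\quad\text{a.e.}\tag{5.3}$$
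*If $R$ has absolutely continuous characteristics, the equivalence and the uniqueness also hold with "pointwise" in place of "in mean".*

The proofs of the results of this section are in the Appendix.

**Remark 5.6.** Suppose that $\eta(\epsilon)=o(\sqrt\epsilon)$, as is the case when $\rho$ is bounded. Then (5.2) gives the equilibrium inequality at *every* $t$, uniformly over deviations. Deviations are arbitrary strategies, so they include those generated by wealth feedback. The uniqueness and necessity statements concern wealth independent equilibria only.

## 6 Further Interpretation and Examples

The classical criterion in Theorem 5.5 is often immediate to check.

**Corollary 6.1.** *Let $\gamma<0$ and let $r$ be bounded below. Then a strategy that is subgame perfect in mean exists if and only if $\mathrm{NA}_1$ holds.*

Indeed, $U<0$ and the strategy $(0,1)$ is admissible, so the value of $M(0)$ is finite.

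**Corollary 6.2.** *Let $dR_t=\sigma_t(\theta_tdt+dB_t)$, where $B$ is a Brownian motion in a possibly larger filtration. Let $r,\sigma,\theta$ be progressively measurable, with $\int_0^T(|r_t|+\sigma_t^2+\theta_t^2)dt<\infty$ a.s. Put $\zeta=e^{-\int_0^\cdot r_sds}\mathcal E(-\theta\cdot B)$. Assume one of the following:*

- *$\gamma<0$ and $r$ is bounded below;*
- *$0<\gamma<1$ and $\mathbb E\int_0^T\zeta_s^{-p\gamma}d\mu<\infty$.*

*Then, for every discount function, there is exactly one wealth independent pointwise subgame perfect strategy.*

To see this, note that $\zeta G^\pi$ and $\zeta X^u+\int_0^\cdot\zeta C^uds$ are positive local martingales. This gives $\mathrm{NA}_1$ and $\mathbb E\int_0^T\zeta C^ud\mu\le1$. For $\gamma>0$, Hölder's inequality then bounds the value of $M(0)$.

The hypotheses hold whenever $r$ and $\theta$ are bounded, hence in the model of [16]. The strategy found there is optimal for its own utility weighted rate [16, Corollary 6.1], so it coincides with ours. For $\gamma<0$ and constant $r$, Corollary 6.2 also covers Heston and rough volatility models, with any market price of risk that is square integrable along paths.

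Next let $h(t,s)=H(s-t)$, with $H$ positive and absolutely continuous on $[0,T]$ and $H(0)=1$. Then (2.1) holds because $H'/H$ is integrable. An example is the constant sensitivity function $H(\tau)=\exp(-\kappa\tau^\alpha)$ of Ebert and Prelec [4], with $\kappa>0$ and $0<\alpha<1$. Its rate is infinite at zero delay, so [16] excludes it. Here $\eta(\epsilon)=\kappa\epsilon^\alpha$. Theorem 5.5 applies for all such $\alpha$, and Remark 5.6 for $\alpha>1/2$.

## 7 Conclusion

For power utility on a finite horizon, discounting that satisfies (2.1) creates no new obstacle to existence. A wealth independent strategy that is subgame perfect in mean exists exactly when the undiscounted problem is solvable. It is unique in that class, and it is optimal for its own utility weighted discount rate. Our argument relies on homogeneity, and does not address other utilities or wealth dependent equilibria.

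## 8 Appendix

Below, $K$ denotes a constant that depends only on $\gamma$ and may change from line to line. Let $f(z)=(z^\gamma-1)/\gamma$, so that $U(zx)-U(x)=x^\gamma f(z)$. Maximizing over $z$ shows that, for $\alpha,z>0$,
$$\alpha f(z)\le z-1+\Psi(\alpha),\qquad\Psi(\alpha)=\frac{1-\gamma}\gamma\alpha^p-\frac\alpha\gamma+1\le K(\alpha-1)^2(1+\alpha^p).\tag{8.1}$$
The last bound follows from $\Psi(1)=\Psi'(1)=0$ and the behaviour of $\Psi$ at $0$ and $\infty$.

### 8.1 The Time Consistent Problems

**Proof** (Lemma 4.2). Let $\sigma'\ge\sigma$. If another strategy did strictly better at $\sigma'$ on an event of positive probability, switching to it on that event would improve on $u$ at $\sigma$. So $u$ is optimal at $\sigma'$.

By mixing and strict concavity, two strategies optimal at $\sigma$ have the same plan $C_{\sigma,s}$. They also attain the same maximum $\ell\neq0$ at $\sigma'$. Each satisfies
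$$(X_{\sigma'}/X_\sigma)^\gamma\,\ell=\mathbb E_{\sigma'}\int_{\sigma'}^TD^\phi_{\sigma',s}U(C_{\sigma,s})\,d\mu,$$
so their wealth ratios agree too.

Let $Z$ be the ratio in (4.1). Mixing from time $\sigma$ gives
$$\mathbb E_\sigma\int_\sigma^TD^\phi_{\sigma,s}(C^u_{\sigma,s})^\gamma\,\frac{f(1+\lambda(Z_s-1))}\lambda\,d\mu\le0 .$$
As $\lambda$ decreases from $1/2$ to $0$, the quotient stays above $2f(1/2)$ and increases to $Z_s-1$. Monotone convergence gives (4.1). $\square$

**Proof** (Proposition 4.3). Write $D=D^\phi$. Suppose that $u$ is a solution, and apply (4.1) at time $0$ to $u'=(\pi,1)$. This bounds $\mathbb E[D_T(C_T^u)^{\gamma-1}G_T^\pi]$ uniformly in $\pi$, which gives $\mathrm{NA}_1$.

For the converse we follow the idea of [10] and pass to the limit in the Émery topology. Let $(\pi^n,c^n)$ be a maximizing sequence, with wealths $X^n$ and plans $C^n$.

*Step 1: the limiting plan.* Put $g(x,y)=2U(\frac{x+y}2)-U(x)-U(y)$. The ratio $g(x,y)/(x^\gamma+y^\gamma)$ is a continuous function of $x/y$. It is positive except at $1$, and has positive limits at $0$ and $\infty$. Hence for each $\delta>0$ there is $K_\delta$ with
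$$|x^\gamma-y^\gamma|\le\delta(x^\gamma+y^\gamma)+K_\delta\,g(x,y).$$
By mixing, $\mathbb E\int_0^TDg(C^n,C^k)d\mu\to0$ as $n,k\to\infty$. So $D(C^n)^\gamma$ converges in $L^1(\mu\otimes\mathbb P)$. Along a subsequence, $C^n\to C\in[0,\infty]$ almost everywhere for $\mu\otimes\mathbb P$.

We have $\int_0^TC^n/G^{\pi^n}d\mu=1$, so $\int_0^TC^nd\mu\le\sup_tG_t^{\pi^n}$. These suprema are bounded in probability by $\mathrm{NA}_1$, because one may switch to $\pi=0$ on reaching any level. Fatou's lemma gives $\int_0^TC\,d\mu<\infty$ a.s.

For any strategy $u$ and $\lambda\in(0,1)$,
$$\mathbb E\int_0^TDU\big((1-\lambda)C+\lambda C^u\big)d\mu\le\mathbb E\int_0^TDU(C)\,d\mu .$$
Indeed, the right side is the value of $M(\phi)$. On the left one passes to the limit from $C^n$, by Fatou's lemma if $\gamma>0$ and by uniform integrability if $\gamma<0$. Differentiating at $\lambda=0$ by monotone convergence shows that $C>0$. With $y=DC^{\gamma-1}$, it also shows that
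$$\mathbb E\int_0^TyC^ud\mu\le\ell:=\mathbb E\int_0^TyC\,d\mu<\infty\qquad\text{for all }u.\tag{8.2}$$

Now replace $C^n$ by $C^n\wedge2C$ on $[0,T)$, keeping $\pi^n$. This can only increase wealth, so it defines a strategy, for which we keep the same notation. Dominated convergence gives $\int_0^T|C^n-C|ds\to0$ a.s. and $\mathbb E\int_0^Ty(C-C^n)^+d\mu\to0$. By (8.2), it follows that $\mathbb E\int_0^Ty|C^n-C|d\mu\to0$.

*Step 2: the limiting portfolio.* Let
$$Y_t=\operatorname*{ess\,sup}_u\ \mathbb E_t\int_t^Ty_sC^u_{t,s}\,d\mu .$$
By switching, this family is directed upward. Therefore $N^n=YX^n+\int_0^\cdot yC^nds$ is a supermartingale, with $N^n_0\le\ell$. In particular $Y_{t+}\le Y_t$. Each member of the family is right continuous, so also $Y_{t+}\ge Y_t$. We may thus take $Y$ càdlàg. As $YX^1$ is a supermartingale with positive terminal value, $Y$ is a semimartingale with $\inf_tY_t>0$.

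Put $M^n_t=\mathbb E_t\int_0^TyC^nd\mu$ and $M_t=\mathbb E_t\int_0^TyC\,d\mu$. Then $M^n_T\to M_T$ in $L^1$, and $N^n-M^n$ is a nonnegative supermartingale whose initial value tends to $0$.

We use two standard facts. The first is Burkholder's inequality [18]: if $N$ is a martingale or a nonnegative supermartingale and $|H|\le1$ is predictable, then $\lambda\,\mathbb P(\sup_t|(H\cdot N)_t|>\lambda)$ is at most a universal constant times $\sup_t\mathbb E|N_t|$. The second is that products are continuous in the Émery topology, and so is $(H,N)\mapsto H_-\cdot N$ when the càdlàg integrands converge uniformly in probability [7; 10, Section 2.4].

The first fact gives $N^n\to M$ in the Émery topology. By the second,
$$X^n\to X,\qquad X_t=\frac1{Y_t}\,\mathbb E_t\int_t^TyC\,d\mu .$$
Here $\inf_tX_t>0$ and $X_T=C_T$. Hence $(1/X_-^n)\cdot X^n\to(1/X_-)\cdot X$. With $c=C/X$, we also have $\int_0^T|c^n-c|ds\to0$ in probability. So $\pi^n\cdot R$ converges, and by Assumption 2.1 its limit is $\pi\cdot R$ for some $\Pi$-valued $\pi$. The pair $(\pi,c)$ is a strategy with wealth $X$ and plan $C$, and it solves $M(\phi)$. $\square$

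### 8.2 Utility Weighted Averages

Fix an interval $[a,b]\subset[0,T]$ with $\eta:=\eta(b-a)\le1$. In the notation that follows, $\sigma$ ranges over stopping times with values in $[a,b]$, and the rates $\phi,\phi'$ vanish outside $[a,b]$.

A *weight* is a strictly positive measurable process $w$ with $\mathbb E\int_0^Tw\,d\mu<\infty$. Set
$$\widehat w_t=\mathbb E_t\int_t^Tw\,d\mu,\qquad\langle Y\rangle^w_\sigma=\frac1{\widehat w_\sigma}\,\mathbb E_\sigma\int_\sigma^TY_sw_s\,d\mu .$$
Inside the brackets, $s$ always denotes the integration variable. For $Y\ge0$ and $\sigma\le\sigma'$, conditioning and Fubini's theorem give
$$\begin{aligned}\langle1_{\{s\ge\sigma'\}}Y_s\rangle_\sigma&=\big\langle1_{\{s\ge\sigma'\}}\langle Y\rangle_{\sigma'}\big\rangle_\sigma,\\ \Big\langle\int_\sigma^{s\wedge b}Y(\tau,s)\,d\tau\Big\rangle_\sigma&=\Big\langle\int_\sigma^{s\wedge b}\langle Y(\tau,\cdot)\rangle_\tau\,d\tau\Big\rangle_\sigma.\end{aligned}\tag{8.3}$$
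With $A^\phi_{\sigma,s}=\int_\sigma^s|\phi_\tau|d\tau$, define a norm and a pseudometric by
$$\|\phi\|_w=\sup_\sigma\big\|\langle A^\phi_{\sigma,s}\rangle^w_\sigma\big\|_\infty,\qquad d(w,w')=\sup_\sigma\Big\|\,\mathbb E_\sigma\int_\sigma^T\Big|\frac{w_s}{\widehat w_\sigma}-\frac{w'_s}{\widehat w'_\sigma}\Big|\,d\mu\,\Big\|_\infty .$$
If $Y$ is a positive $\mathcal F_\sigma$-measurable multiple of $w'/w$, the conditional expectation in the definition of $d$ equals
$$\big\langle|Y/\langle Y\rangle_\sigma^w-1|\big\rangle^w_\sigma\le2\,\langle|Y-1|\rangle^w_\sigma.\tag{8.4}$$

Finally, put
$$h^b_s=h(b\wedge s,s),\qquad k(\tau,s)=\frac{h(\tau,s)}{h^b_s},\qquad P_{\sigma,s}=\int_\sigma^{s\wedge b}|\rho(\tau,s)|\,d\tau .$$
Then $P\le\eta$, and $e^{-1}\le k\le e$ for $\tau\in[a,b]$. For a strategy $u$ let $w^u=h^b(C^u)^\gamma$. This is a weight exactly when $u$ is admissible, and in that case we write $\phi^u=Q^u1_{[a,b]}$. For $\tau\in[a,b]$,
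$$\phi^u_\tau=\langle\rho(\tau,s)k(\tau,s)\rangle^{w^u}_\tau\big/\langle k(\tau,s)\rangle^{w^u}_\tau.\tag{8.5}$$

**Lemma 8.1.** *Let $w,w'$ be weights, and write $A=A^\phi_{\sigma,s}$.*

*(i) For integers $j\ge1$, $\langle A^j\rangle^w_\sigma\le j!\,\|\phi\|_w^{j-1}\langle A\rangle^w_\sigma$. If $\lambda>0$ and $\lambda\|\phi\|_w\le1/2$, then*
$$\langle e^{\lambda A}\rangle_\sigma^w\le1+2\lambda\|\phi\|_w,\qquad\langle A^2e^{\lambda A}\rangle^w_\sigma\le16\,\|\phi\|_w\langle A\rangle^w_\sigma .$$
*If $\|\phi\|_w\le1/2$, then $D^{\pm\phi}w$ are weights and $d(w,D^{\pm\phi}w)\le4\|\phi\|_w$.*

*(ii) If $d(w,w')\le1/4$, then $\|\phi\|_{w'}\le8\|\phi\|_w$.*

*(iii) If $u$ is admissible, then $\langle A^{\phi^u}_{\sigma,s}\rangle^{w^u}_\sigma\le e^2\langle P_{\sigma,s}\rangle_\sigma^{w^u}\le e^2\eta$.*

*(iv) If $u,u'$ are admissible and $d(w^u,w^{u'})\le1/4$, then $\|\phi^u-\phi^{u'}\|_{w^u}\le K\eta\,d(w^u,w^{u'})$.*

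**Proof.** (i) Apply (8.3) to $A_{\sigma,s}^j=j\int_\sigma^s|\phi_\tau|A_{\tau,s}^{j-1}d\tau$ and use induction. The exponential bounds follow by summing the series. The last claim then follows from (8.4).

(ii) We may assume $0<\beta:=\|\phi\|_w<\infty$. Let $\sigma_0=\sigma$, and let $\sigma_{j+1}$ be the first time at which $A^\phi_{\sigma_j,\cdot}$ reaches $4\beta$, or $\infty$ if there is none. On $\{\sigma_j<\infty\}$, Markov's inequality gives $\langle1_{\{s\ge\sigma_{j+1}\}}\rangle^w_{\sigma_j}\le1/4$. The same average under $w'$ is therefore at most $1/2$. By (8.3), $\langle1_{\{s\ge\sigma_j\}}\rangle^{w'}_\sigma\le2^{-j}$. Now use $A\le4\beta\sum_{j\ge0}1_{\{s\ge\sigma_j\}}$.

(iii) By (8.5), $|\phi^u_\tau|\le e^2\langle|\rho(\tau,s)|\rangle^{w^u}_\tau$. Apply (8.3).

(iv) Write $w=w^u$, $w'=w^{u'}$ and $d=d(w,w')$. We may assume $d>0$. All averages are under $w$. Put
$$Y=w'/w,\qquad M_\tau=\langle Y\rangle_\tau=\widehat w'_\tau/\widehat w_\tau,\qquad\Delta_{\tau,s}=|Y_s/M_\tau-1| .$$
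The process $M$ is càdlàg, and $\langle\Delta_{\sigma,s}\rangle_\sigma\le d$ for every $\sigma$. Comparing numerators and denominators in (8.5) gives
$$|\phi^u_\tau-\phi^{u'}_\tau|\le e^2\big\langle|\rho(\tau,s)|\Delta_{\tau,s}\big\rangle_\tau+e^2d\,|\phi^{u'}_\tau| .$$
By (ii) and (iii), the second term has norm at most $8e^4\eta d$. By (8.3) and $P\le\eta$, it remains to show that
$$\Big\langle\sup_{\sigma\le\tau\le s\wedge b}\Delta_{\tau,s}\Big\rangle_\sigma\le12\,d.\tag{8.6}$$

Let $\sigma_0=\sigma$ and $\sigma_{j+1}=\inf\{\tau\in[\sigma_j,b]:|M_\tau/M_{\sigma_j}-1|\ge2d\}$, with $\inf\emptyset=\infty$. On $\{\sigma_j<\infty\}$, (8.3) yields
$$2d\,\langle1_{\{s\ge\sigma_{j+1}\}}\rangle_{\sigma_j}\le\Big\langle1_{\{s\ge\sigma_{j+1}\}}\big|\langle Y/M_{\sigma_j}-1\rangle_{\sigma_{j+1}}\big|\Big\rangle_{\sigma_j}\le\langle\Delta_{\sigma_j,s}\rangle_{\sigma_j}\le d .$$
So $\langle1_{\{s\ge\sigma_j\}}\rangle_\sigma\le2^{-j}$, and almost surely only finitely many $\sigma_j$ are finite. For $\tau\le b$ in $[\sigma_j,\sigma_{j+1})$ we have $|M_\tau/M_{\sigma_j}-1|<2d\le1/2$. This gives $\Delta_{\tau,s}\le2(\Delta_{\sigma_j,s}+2d)$. The left side of (8.6) is therefore at most $\sum_{j\ge0}2^{-j}\cdot6d$. $\square$

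**Proof** (Proposition 5.2). We drop the superscript $u$ and write $D=D^Q$. By (2.1) and Fubini's theorem,
$$q_\tau:=\mathbb E_\tau\int_\tau^T|\rho(\tau,s)|C_s^\gamma\,d\mu\quad\text{satisfies}\quad\mathbb E\int_0^Tq_\tau d\tau\le\eta(T)\,\mathbb E\int_0^TC^\gamma d\mu<\infty.\tag{8.7}$$
Hence $QW$ is integrable. From $h(t,s)=1-\int_t^s\rho(\tau,s)h(\tau,s)d\tau$ we obtain
$$W_t=\mathbb E_t\Big[\int_t^TC^\gamma d\mu-\int_t^TQ_\tau W_\tau\,d\tau\Big],$$
which is the martingale claim. The process $W$ is comparable to the strictly positive supermartingale $\mathbb E_t\int_t^TC^\gamma d\mu$. So $\inf_tW_t>0$, and $Q$ is a rate.

By integration by parts, $DW+\int_0^\cdot DC^\gamma ds$ is a positive local martingale. Take $[a,b]$ with $e^2\eta\le1/2$. For $t\in[a,b]$,
$$D_{a,t}W_t+\int_a^tD_{a,s}C_s^\gamma\,ds\le e\,\mathbb E_t\int_a^T\exp\big(A^{\phi^u}_{a,s}\big)\,w^u_s\,d\mu .$$
The right side is a uniformly integrable martingale, by Lemma 8.1(i) and (iii). So the left side is a martingale on $[a,b]$. Cover $[0,T]$ by finitely many such intervals and condition successively, which is legitimate because all terms are positive. This gives (5.1). $\square$

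### 8.3 The Characterization

We use Krengel's local ergodic theorem [12]. It states that if $(S_\tau)_{\tau\ge0}$ is a strongly continuous semigroup of positive contractions on $L^1$, with $S_0$ the identity, then $\epsilon^{-1}\int_0^\epsilon S_\tau\xi\,d\tau\to\xi$ almost everywhere as $\epsilon\downarrow0$. Apply it to $(S_\tau\xi)_t=\mathbb E_t[\xi_{t+\tau}]1_{\{t+\tau\le T\}}$, acting on optional processes in $L^1(dt\otimes d\mathbb P)$. We obtain
$$\frac1\epsilon\,\mathbb E_t\int_t^{t'}\xi_\tau\,d\tau\to\xi_t\quad\text{in }L^1,\text{ and a.e. along every sequence }\epsilon_n\downarrow0.\tag{8.8}$$

**Proof** (Theorem 5.3). Write $Q=Q^{\bar u}$, $W=W^{\bar u}$ and $D=D^Q$.

*Step 1: (i) implies (5.2), (ii) and (iii).* Put $\lambda=3+p$ and assume $\lambda e^2\eta(\epsilon)\le1/2$. We use Section 8.2 with $[a,b]=[t,t']$, $w=w^{\bar u}$ and $\phi=\phi^{\bar u}$. Abbreviate $A=A^\phi_{t,s}$, $P=P_{t,s}$ and $k=k(t,s)$.

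Let $Z$ be the ratio of the plan of $u_{t,\epsilon}$ to $\bar C$. After time $b$ it is constant and $\mathcal F_b$-measurable. So (5.1) at time $b$ turns (4.1) into $\langle D^\phi(Z-1)\rangle_t^w\le0$. By (8.1),
$$\Gamma^u_{t,\epsilon}=\widehat w_t\,\langle kf(Z)\rangle^w_t\le\widehat w_t\,\big\langle D^\phi\,\Psi(k/D^\phi)\big\rangle_t^w .$$
Since $|\log k|\le P\le1$ and $|\log D^\phi|\le A$,
$$D^\phi\,\Psi(k/D^\phi)\le K(A+P)^2e^{\lambda A}\le K\big(P^2+A^2e^{\lambda A}\big).$$
Lemma 8.1(i) and (iii) now give
$$\Gamma^u_{t,\epsilon}\le K\eta(\epsilon)\,\widehat w_t\,\langle P\rangle^w_t .$$
As $P\le\eta(\epsilon)$ and $\widehat w_t\le eW_t$, this proves (5.2). With $q$ as in (8.7), it also gives
$$\Gamma^u_{t,\epsilon}\le Ke^{\eta(T)}\eta(\epsilon)\,\mathbb E_t\int_t^{t'}q_\tau\,d\tau .$$
Then (3.1) and (3.2) follow from (8.8) and $\eta(0+)=0$.

*Step 2: a test process.* For the converse implications, take a strategy $u$ such that $Z:=X^u/\bar X\ge1/2$ and $\tilde Z:=C^u/\bar C\ge1/2$. Fix $n\ge1$ and put $\varphi(z)=n(1-e^{-f(z)/n})$. By concavity of $y\mapsto n(1-e^{-y/n})$,
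$$\varphi(z')-\varphi(z)\le\kappa(z)f(z'/z),\qquad\kappa(z)=z^\gamma e^{-f(z)/n}.\tag{8.9}$$
Both $\varphi$ and $\kappa$ are bounded on $[1/2,\infty)$. Define
$$N_t=W_t\varphi(Z_t)+\int_0^t\big(\bar C_s^\gamma\varphi(\tilde Z_s)-Q_sW_s\varphi(Z_s)\big)ds .$$
This is a semimartingale of class (D), with $N_0=0$. Put $\delta_s=\varphi(Z_s)-\varphi(Z_t)$. Subtracting $\varphi(Z_t)$ times the increment of the martingale in Proposition 5.2 gives
$$\mathbb E_t[N_{t'}-N_t]=\mathbb E_t\Big[W_{t'}\delta_{t'}+\int_t^{t'}\Big(\bar C^\gamma_s\big(\varphi(\tilde Z_s)-\varphi(Z_t)\big)-Q_sW_s\delta_s\Big)ds\Big].$$
On the other hand,
$$\Gamma^u_{t,\epsilon}=\mathbb E_t\Big[f(Z_{t'}/Z_t)\int_{t'}^Th(t,s)\bar C_s^\gamma\,d\mu+\int_t^{t'}h(t,s)\bar C_s^\gamma f(\tilde Z_s/Z_t)\,ds\Big].$$
In the first formula, replace $h(t',s)$ by $h(t,s)$ inside $W_{t'}$, insert $h(t,s)$ in the consumption term, and drop the term containing $Q$. By (8.9),
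$$\mathbb E_t[N_{t'}-N_t]\le\kappa(Z_t)\,\Gamma^u_{t,\epsilon}+E_{t,\epsilon},\tag{8.10}$$
where the three changes cost at most
$$E_{t,\epsilon}=K'\,\mathbb E_t\int_t^{t'}\Big[\eta(\epsilon)\bar C_\tau^\gamma+o_\epsilon(\tau)\Big(|Q_\tau|W_\tau+\int_\tau^T|\rho(\tau,s)|\bar C_s^\gamma\,d\mu\Big)\Big]d\tau .$$
Here $K'$ depends on $\gamma$, $n$ and $\eta(T)$, and $o_\epsilon(\tau)$ is the oscillation of $\varphi(Z)$ on $[\tau-\epsilon,\tau+\epsilon]\cap[0,T]$. This oscillation is bounded, and it tends to $0$ a.e. because $Z$ is càdlàg. By (8.7) and dominated convergence, $E_{\cdot,\epsilon}/\epsilon\to0$ in $L^1(dt\otimes d\mathbb P)$.

*Step 3: under (ii), $N$ is a supermartingale.* Let $t_1<t_2\le T$ and $\Lambda\in\mathcal F_{t_1}$. Since $N$ is right continuous and of class (D),
$$\mathbb E[1_\Lambda(N_{t_2}-N_{t_1})]=\lim_{\epsilon\downarrow0}\frac1\epsilon\int_{t_1}^{t_2}\mathbb E[1_\Lambda(N_{t'}-N_t)]\,dt .$$
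The limit is nonpositive by (8.10) and (3.2).

*Step 4: under (iii), with absolutely continuous characteristics, $N$ is a local supermartingale.* Being of class (D), the semimartingale $N$ is special. Let $I$ be its predictable part of finite variation.

Let $\Sigma$ be a predictable $dt\otimes d\mathbb P$-null set. The characteristics of $1_\Sigma\cdot R$ vanish, so $1_\Sigma\cdot R=0$. Itô's formula then gives $1_\Sigma\cdot\varphi(Z)=0$. By integration by parts and Proposition 5.2, $1_\Sigma\cdot N$ is a local martingale, so $1_\Sigma\cdot I=0$. The Radon–Nikodym theorem on the predictable $\sigma$-field now gives $I=\int_0^\cdot\dot I_sds$.

Switching from $u$ back to $\bar u$ at a stopping time preserves the bounds on $Z$ and $\tilde Z$, and it stops $I$ at that time. We may therefore assume that $\dot I$ is integrable. Then $\mathbb E_t[N_{t'}-N_t]=\mathbb E_t\int_t^{t'}\dot I_sds$. Divide (8.10) by $\epsilon$ and choose a sequence along which $E_{\cdot,\epsilon}/\epsilon\to0$ a.e. By (8.8) and (3.1), $\dot I\le0$ a.e.

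*Step 5: optimality.* In both cases the process
$$(D\cdot N)_t=D_tW_t\varphi(Z_t)+\int_0^tD_s\bar C_s^\gamma\varphi(\tilde Z_s)\,ds$$
is a local supermartingale. Its absolute value is at most a constant times $DW+\int_0^\cdot D\bar C^\gamma ds$, which is a martingale by (5.1). Hence $\mathbb E\int_0^TD\bar C^\gamma\varphi(\tilde Z)d\mu\le0$. As $n\to\infty$, $\varphi$ increases to $f$, so
$$\mathbb E\int_0^TD\,\bar C^\gamma f(\tilde Z)\,d\mu\le0 .$$
Given any strategy $u'$, apply this to the equal mixture $u$ of $u'$ and $\bar u$. By concavity, $f(\tilde Z)\ge\frac12f(C^{u'}/\bar C)$. So $u'$ does no better than $\bar u$ in $M(Q)$. The value of $\bar u$ is finite by (5.1), and (i) follows. $\square$

### 8.4 The Fixed Point

**Proof** (Theorem 5.4). By Proposition 4.3, $\mathrm{NA}_1$ holds. Call an admissible strategy $u$ *consistent* if it solves $M(Q^u)$. Consider the following statement.

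$(H_b)$: there is an admissible $u_b$ that solves $M(\psi)$ with $\psi=Q^{u_b}1_{(b,T]}$, and every consistent strategy agrees with $u_b$ after $b$.

The hypothesis of the theorem is $(H_T)$, and its conclusion is $(H_0)$. It suffices to prove that $(H_b)$ implies $(H_a)$ whenever $\eta=\eta(b-a)$ is below a threshold depending only on $\gamma$. We use the notation of Section 8.2 and put $w^0=w^{u_b}$.

Call $u$ *$\phi$-optimal* if it is optimal for $\phi+\psi$ at time $a$ and $m=D^\phi w^u$ is a weight. Thus $u_b$ is $0$-optimal. By Lemma 4.2, a $\phi$-optimal strategy agrees with $u_b$ after $b$. For any $u$ that agrees with $u_b$ after $b$, (5.1) gives
$$\mathbb E_\sigma\int_\sigma^TY_s\,D^\psi_s(C_s^u)^\gamma\,d\mu=\mathbb E_\sigma\int_\sigma^TY_s\,w_s^u\,d\mu,\tag{8.11}$$
provided that $Y\ge0$ is constant and $\mathcal F_b$-measurable after $b$.

*Step 1: stability.* We claim that there is $\beta_0>0$, depending only on $\gamma$, with the following property. Let $u$ be $\phi$-optimal and $u'$ be $\phi'$-optimal, with weights $m$ and $m'$. If $\|\phi\|_m,\|\phi'\|_m\le\beta_0$, then $u$ and $u'$ are admissible, and
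$$d(m,m')+d(w^u,w^{u'})\le K\|\phi-\phi'\|_m.\tag{8.12}$$

Put $\beta=\|\phi-\phi'\|_m$. By Lemmas 4.2 and 8.1(i), we may assume $\beta>0$. Suppose at first only that $\|\phi\|_m,\|\phi'\|_m\le\beta_1:=1/(8(2+p))$. Fix $\sigma$, write $\langle\cdot\rangle=\langle\cdot\rangle^m_\sigma$, and set
$$Z_s=C^{u'}_{\sigma,s}/C^u_{\sigma,s},\qquad\alpha_s=D^{\phi'-\phi}_{\sigma,s}.$$
In view of (8.11), the first order condition (4.1) for $u$ and the optimality of $u'$ read
$$\langle Z\rangle\le1,\qquad0\le\langle\alpha f(Z)\rangle<\infty.\tag{8.13}$$
Let $\Theta$ be either $\alpha$ or $D^{-\phi}_{\sigma,\cdot}$, and put $\tilde\alpha=\alpha+\beta\,\Theta1_{\{Z>1\}}$. By (8.13) and (8.1),
$$\beta\,\langle\Theta f(Z)^+\rangle\le\langle\tilde\alpha f(Z)\rangle\le\langle\Psi(\tilde\alpha)\rangle .$$
Let $A=A^{\phi-\phi'}_{\sigma,s}$ and $B=A^\phi_{\sigma,s}+A^{\phi'}_{\sigma,s}$. Then $|\tilde\alpha-1|\le(A+\beta)e^B$ and $\tilde\alpha\le2e^B$. The Cauchy–Schwarz inequality and Lemma 8.1(i) give
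$$\langle\Psi(\tilde\alpha)\rangle\le K\big\langle(A+\beta)^4\big\rangle^{1/2}\big\langle e^{2(2+p)B}\big\rangle^{1/2}\le K\beta^2 .$$
Consequently
$$\langle\Theta f(Z)^+\rangle\le K\beta.\tag{8.14}$$

First take $\Theta=\alpha$. By (8.13), $\langle\alpha|f(Z)|\rangle\le2\langle\alpha f(Z)^+\rangle\le K\beta$. Also $\langle|\alpha-1|\rangle\le2\beta$, so $\langle|\alpha Z^\gamma-1|\rangle\le K\beta$. Since $\alpha Z^\gamma$ is an $\mathcal F_\sigma$-measurable multiple of $m'/m$, (8.4) gives $d(m,m')\le K\beta$.

Choose $\beta_0\le\beta_1/8$ so small that this distance is at most $1/4$. By Lemma 8.1(ii), $\|\phi\|_{m'},\|\phi'\|_{m'}\le\beta_1$. So (8.14) also holds with the roles of $u$ and $u'$ exchanged. By Lemma 8.1(i), $w^u=D^{-\phi}m$ and $w^{u'}=D^{-\phi'}m'$ are weights, so both strategies are admissible.

Now take $\Theta=D^{-\phi}_{\sigma,\cdot}$ in (8.14), and add the exchanged inequality. This gives
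$$\mathbb E_\sigma\int_\sigma^Th_s^b\,\big|(C^{u'}_{\sigma,s})^\gamma-(C^u_{\sigma,s})^\gamma\big|\,d\mu\le K\beta(\ell+\ell'),$$
where $\ell=\mathbb E_\sigma\int_\sigma^TD^\phi_{\sigma,s}h^b_s(C^u_{\sigma,s})^\gamma d\mu$ and $\ell'=\ell\langle\alpha Z^\gamma\rangle\le K\ell$. By Jensen's inequality,
$$\mathbb E_\sigma\int_\sigma^Th_s^b(C^u_{\sigma,s})^\gamma\,d\mu=\ell\,\langle D^{-\phi}_{\sigma,s}\rangle\ge\ell e^{-\beta_1}.$$
A second use of (8.4) gives $d(w^u,w^{u'})\le K\beta$. This proves (8.12).

*Step 2: contraction.* Let $\mathbb B=\{\phi:\|\phi\|_{w^0}\le\delta\}$, with $\delta\le\beta_0/8$ to be chosen. This ball is complete. Indeed,
$$\langle A^\phi_{\sigma,s}\rangle^{w^0}_\sigma=\frac1{\widehat w^0_\sigma}\,\mathbb E_\sigma\int_\sigma^b|\phi_\tau|\,\widehat w^0_\tau\,d\tau,$$
so a Cauchy sequence has an a.e. convergent subsequence, and Fatou's lemma gives convergence in norm.

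Let $\phi\in\mathbb B$. By (8.11) and Lemma 8.1(i), $u_b$ has finite utility in $M(\phi+\psi)$. For any strategy $u$, (8.1), (4.1) for $u_b$ at time $0$, and (8.11) give
$$\mathbb E\int_0^TD^{\phi+\psi}\big(U(C^u)-U(C^{u_b})\big)d\mu\le\mathbb E\int_0^Tw^0\,\Psi(D^\phi)\,d\mu<\infty .$$
By Proposition 4.3, $M(\phi+\psi)$ has a solution $u[\phi]$. It is $\phi$-optimal by Lemma 4.2 and (8.11). Write $w[\phi]=w^{u[\phi]}$ and $m[\phi]=D^\phi w[\phi]$.

Apply Step 1 to the pair $(u_b,u[\phi])$. It shows that $u[\phi]$ is admissible. It also lets us fix $\delta$, depending only on $\gamma$, so that $m[\phi]$ and $w[\phi]$ lie within distance $1/8$ of $w^0$. By Lemma 8.1(ii), their norms are then equivalent to $\|\cdot\|_{w^0}$, up to a factor $8$.

Define $\Phi[\phi]=Q^{u[\phi]}1_{[a,b]}$. Lemma 8.1(iii) gives $\|\Phi[\phi]\|_{w^0}\le8e^2\eta$. For $\phi,\phi'\in\mathbb B$, Lemma 8.1(iv) and (8.12) give
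$$\|\Phi[\phi]-\Phi[\phi']\|_{w^0}\le K\eta\,d\big(w[\phi],w[\phi']\big)\le K\eta\,\|\phi-\phi'\|_{w^0}.$$
For $\eta$ below a threshold depending only on $\gamma$, the map $\Phi$ therefore sends $\mathbb B$ into itself and contracts by $1/2$. Let $\phi^*$ be its fixed point, and put $u_a=u[\phi^*]$. Then $Q^{u_a}1_{(a,T]}=\phi^*+\psi$, which is the first half of $(H_a)$.

*Step 3: uniqueness.* Let $u$ be consistent, and put $\phi=Q^u1_{[a,b]}$. By $(H_b)$, $Q^u=\phi+\psi$ on $[a,T]$, so $u$ is optimal for this rate at time $a$.

Decrease the threshold for $\eta$ if necessary. Parts (iii), (i) and (ii) of Lemma 8.1 show in turn that $\|\phi\|_{w^u}\le e^2\eta$, that $m=D^\phi w^u$ is a weight, and that $\|\phi\|_m\le8e^2\eta\le\beta_0$. Step 1, applied to $(u,u_b)$, gives $d(m,w^0)\le K\eta\le1/4$. Hence $\|\phi\|_{w^0}\le64e^2\eta\le\delta$, that is, $\phi\in\mathbb B$.

By Lemma 4.2, $u$ and $u[\phi]$ agree after $a$, so $\Phi[\phi]=\phi$. Thus $\phi=\phi^*$, and $u$ agrees with $u_a$ after $a$. This proves $(H_a)$. $\square$

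### 8.5 The Main Theorem

**Proof** (Theorem 5.5). Proposition 4.3 gives the equivalence of (b) and (c). By Theorems 5.3 and 5.4, (b) implies (a), together with uniqueness, (3.1) and (5.2).

Assume (a). By Theorem 5.3, $\bar u$ solves $M(Q^{\bar u})$, so $\mathrm{NA}_1$ holds by Proposition 4.3. If $\gamma<0$, the value of $M(0)$ is finite because $\bar u$ is admissible. Let $\gamma>0$, and write $L=L^{\bar u}$. For a fixed small $\epsilon$, (5.2) and (2.1) imply that every strategy $u$ satisfies
$$\mathbb E_t\Big[\int_t^{t'}(C^u_s)^\gamma ds+L_{t'}(X^u_{t'})^\gamma\Big]\le KL_t(X^u_t)^\gamma .$$
Iterate over a finite partition of $[0,T]$ and use $L_T=1$. This bounds $\mathbb E\int_0^T(C^u)^\gamma d\mu$ uniformly in $u$, and (c) follows.

The first identity in (5.3) restates the definition of $v$. For the second, replace $\bar c$ by $\bar c+\lambda\xi$, where $\xi$ is progressively measurable, $|\xi|\le\bar c\wedge1$ and $|\lambda|\le1/2$. The plan is multiplied by
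$$\big(1+\lambda1_{\{s<T\}}\xi_s/\bar c_s\big)\exp\Big(-\lambda\int_0^s\xi_\tau d\tau\Big).$$
The left side of (4.1) at time $0$ is maximal at $\lambda=0$. Differentiating there and using (5.1), we find
$$\mathbb E\int_0^T\xi_s\,D_s^{\mathbb Q}\big(\bar C_s^\gamma/\bar c_s-W^{\bar u}_s\big)ds=0 .$$
Since $\xi$ is arbitrary, $\bar c^{\,\gamma-1}=L$ a.e., that is, $\bar c=1/v$.

The last assertion of the theorem follows from the equivalence of (ii) and (iii) in Theorem 5.3. $\square$
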